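# How Much Privacy Can Lazy Predictive Inference Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-Lazy predictive inference trains one network with $(\epsilon,\delta)$-differential privacy and obtains its leave-one-out models by non-private linear fits around that network. Its coverage guarantee improves as $\epsilon$ decreases. We determine what a small $\epsilon$ costs in accuracy. Consider regression on one sigmoidal neuron from $n$ Gaussian samples in dimension $d$, with $n$ polynomial in $d$ and $n\epsilon\ge d$. Up to constants, the minimax excess risk of linearized least squares around a private initialization is

$$\min_{J\ge1}\left\{\frac{d^J}{n}+\Big(\frac{d}{n\epsilon}\Big)^{2J+2}\right\}.$$

A two-layer network attains this rate, and no architecture, private training algorithm or ridge penalty improves on it. The non-private rate $d/n$ survives exactly when $\epsilon\gtrsim(d/n)^{3/4}$, whereas a private predictor needs $\epsilon\gtrsim(d/n)^{1/2}$. Below the threshold the risk is a staircase, with polynomially long ranges of $\epsilon$ in which extra budget does not change the rate.

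## 1 Introduction

The jackknife+ (Barber et al., 2021) builds a distribution-free prediction interval from $n$ leave-one-out (LOO) models. Gao, Raskutti and Willett (2023) avoid training $n$ networks by linearizing around a single network trained with differential privacy (DP). Their method, DP-Lazy PI, has coverage at least $1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta}$, where $\eta$ measures stability.

This guarantee favors $\epsilon=0$, but then the network learns no features. Known privacy–accuracy tradeoffs do not say how large $\epsilon$ must be, because the final models are not private: the linear step reads the labels again, without noise. We therefore ask: **how much of the accuracy lost to privacy can the lazy step recover?**

The two stages are understood separately. Private regression has error $d/n+(d/n\epsilon)^2$, up to logarithms (Cai, Wang and Zhang, 2021, 2023). Linearization at a data-independent initialization cannot efficiently learn even one neuron (Yehudai and Shamir, 2019; Kamath, Montasser and Srebro, 2020), and gains one polynomial degree for each factor of $d$ in the sample size (Ghorbani et al., 2021).

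Other combinations have also been studied. Ba et al. (2022) analyze ridge regression after non-private feature learning. Bombari and Mondelli (2024) analyze a private fit on fixed random features. Cho and Awan (2026) determine the conformal coverage that DP alone guarantees. To our knowledge, the optimal accuracy of private features followed by a non-private linear fit has not been determined.

Le Cam's one-step principle, that a linearized step squares the initial error, suggests that $\epsilon\approx(d/n)^{3/4}$ should suffice. Our main contribution is to prove that no choice of features lowers this threshold, and to find the optimal rate everywhere below it.

## 2 Preliminaries

We observe i.i.d. pairs $Z_i=(X_i,Y_i)$, $i\in[n]$, with

$$X_i\sim\mathcal N(0,I_d),\qquad Y_i=f_w(X_i)+\xi_i,\qquad f_w(x)=\phi(w^\top x),\qquad \|w\|\le1,$$

where $\xi_i\sim\mathcal N(0,1)$ is independent of $X_i$. The known activation $\phi$ is smooth, $|\phi|\le1$, $\phi'>0$, and each derivative is bounded. Sigmoid and tanh qualify.

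We write $\mathbf X$ for the design, $Y$ for the label vector and $g(\mathbf X)=(g(X_i))_{i\le n}$. For functions, $\|\cdot\|$ is the norm of $L^2=L^2(\mathcal N(0,I_d))$, so $\|\hat f-f_w\|^2$ is the excess risk. Throughout,

$$3\le d\le n\le d^\kappa,\qquad 0<\epsilon\le1,$$

with $\kappa$ fixed. Positive constants $c,C$ depend only on $\phi$ and $\kappa$. Define

$$\rho=\min\Big\{1,\frac d{n\epsilon}\Big\},\qquad \mathcal R(t)=\min_{J\in\mathbb N,\ J\ge1,\ d^J\le n}\Big\{\frac{d^J}n+t^{2J+2}\Big\}.$$

### 2.1 Differential Privacy

An output $T$ is $(\epsilon,\delta)$-DP if

$$\mathbb P(T(\mathcal D)\in B)\le e^\epsilon\,\mathbb P(T(\mathcal D')\in B)+\delta$$

for all measurable $B$ and all datasets differing in one pair. It is *label-private* if this is required only for datasets differing in one label. Our upper bound satisfies the stronger condition, and our lower bound assumes only the weaker one.

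### 2.2 Lazy Estimation

For a network $f(x;\theta)$ and an initialization $\theta_0$, the $j$-th lazy LOO model is

$$\hat f_{-j}(x)=f(x;\theta_0)+\Delta_j^\top\nabla_\theta f(x;\theta_0),\tag{1}$$

where $\Delta_j$ minimizes

$$\sum_{i\ne j}\big(Y_i-f(X_i;\theta_0)-\Delta^\top\nabla_\theta f(X_i;\theta_0)\big)^2+\lambda\|\Delta\|^2 .$$

We assume that the network and its gradient are square-integrable in $x$. Gao et al. evaluate $f(x;\theta_0+\Delta_j)$. This equals (1) in our construction, while our lower bound concerns the linearized model (1); see Section 5.

Let $R_j=|Y_j-\hat f_{-j}(X_j)|$. The DP-Lazy interval at $x$, without relaxation, runs from the $\lfloor\alpha(n+1)\rfloor$-th smallest value of $\hat f_{-j}(x)-R_j$ to the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value of $\hat f_{-j}(x)+R_j$.

**Summary of rates.** The table assumes $d,\,n/d\to\infty$. The last row is our result.

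| Predictor | Minimax excess risk | Budget needed for rate $d/n$ |
|---|---|---|
| Unrestricted | $d/n$ | not applicable |
| Lazy, data-independent $\theta_0$ | $1$ | rate not attainable |
| Private | $d/n+\rho^2$ | $(d/n)^{1/2}$ |
| **Lazy, private $\theta_0$** | $\mathcal R(\rho)$ | $(d/n)^{3/4}$ |

## 3 Method and Algorithm

### 3.1 Private Initialization

Let $\epsilon'=\min\{\epsilon,\sqrt{d/n}\}$. We use either of two standard mechanisms. Each gives an estimate $\hat w$ and a deterministic error scale $r$.

**(a) Exponential mechanism** (McSherry and Talwar, 2007), with a regression-depth score. Draw $\hat w$ from the unit ball with density proportional to $e^{-\epsilon'\Lambda(v)/4}$, where

$$\Lambda(v)=\sup_{\|u\|=1}\sum_i\operatorname{sgn}(u^\top X_i)\operatorname{sgn}(Y_i-f_v(X_i)).$$

Set $r=\min\{1,d/(n\epsilon')\}=\max\{\rho,\sqrt{d/n}\}$.

**(b) One clipped noisy gradient.** Clip each $Y_iX_i$ to norm $C\sqrt d\log n$. Release their mean $\widehat M$ by the $(\epsilon',n^{-4})$ Gaussian mechanism. With $M(v)=\mathbb E[f_v(X)X]$, let $\hat w$ minimize $\|M(v)-\widehat M\|$ over the unit ball. This is a one-dimensional search, since $M(v)$ is parallel to $v$. Set $r=\min\{1,d(\log n)^{3/2}/(n\epsilon')\}$.

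### 3.2 Our Method: Scattering Neurons at the Privacy Scale

We place the hidden neurons around $\hat w$, at about the distance by which $\hat w$ misses $w$. Their span can then imitate a Taylor expansion of $f_w$ around $\hat w$, and the ridge penalty selects its order.

> **Algorithm 1.**
> 1. Compute $\hat w$ and $r$ by (a) or (b).
> 2. Take $f(x;\theta)=m^{-1/2}\sum_{l=1}^m a_l\phi(v_l^\top x)$, with any width $m\ge n$.
> 3. Define $\theta_0$ by $a_l=0$ and $v_l=\hat w+rg_l/\sqrt d$, with independent $g_l\sim\mathcal N(0,I_d)$.
> 4. Compute the models (1) with $\lambda=1$, and their DP-Lazy interval.

The gradient in the hidden weights vanishes at $\theta_0$. Only the output weights move, so $\hat f_{-j}=f(\cdot\,;\theta_0+\Delta_j)$ exactly. Both stages use the same data.

## 4 Accuracy Guarantee

**Theorem 1 (Upper bound).** With (a), the initialization of Algorithm 1 is $(\epsilon,0)$-DP, and for every $j$,

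$$\sup_{\|w\|\le1}\mathbb E\|\hat f_{-j}-f_w\|^2\le C\,\mathcal R(\rho).$$

With (b), it is $(\epsilon,n^{-4})$-DP, and the bound holds with an extra factor $(\log n)^C$.

**Theorem 2 (Lower bound).** There are $c,d_0>0$ such that the following holds for $d\ge d_0$ and $\delta\le1/(20n)$. Let $T$ be $(\epsilon,\delta)$-label-private. Consider $K\le e^{cd}$ predictors

$$\hat f_k=b_k+A_kY,$$

where $b_k\in L^2$ and the linear maps $A_k:\mathbb R^n\to L^2$ are arbitrary measurable functions of $(T,\mathbf X)$. Then for some $\|w\|\le1$,

$$\mathbb P_w\Big(\min_{k\le K}\|\hat f_k-f_w\|^2\ge c\,\mathcal R(\rho)\Big)\ge\frac12 .$$

**Remark 1.** With $T=\theta_0$, Theorem 2 applies to (1) at any depth and width, and for any private training method, including DP-SGD. It covers all $n$ LOO models at once. It also allows $\lambda$ to be chosen non-privately from an exponentially large grid.

**Corollary 1 (Threshold).** Let $d,\,n/d\to\infty$ and $\delta\le1/(20n)$. Lazy estimation from a private initialization can attain worst-case excess risk $O(d/n)$ if and only if $\epsilon=\Omega((d/n)^{3/4})$.

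Indeed, each term of $\mathcal R$ with $J\ge2$ is at least $d^2/n$. The term $J=1$ is $O(d/n)$ exactly when $\rho^4=O(d/n)$.

**Corollary 2 (Intervals).** Fix $\alpha\in(0,1)$ and suppose $n\epsilon/d\to\infty$. With (a), the endpoints of the interval at a fresh $X_{n+1}$ are

$$f_w(X_{n+1})\pm z_{1-\alpha/2}+O_{\mathbb P}(\mathcal R(\rho)^{1/3}),$$

where $z_{1-\alpha/2}$ is the normal quantile. In particular, the coverage tends to $1-\alpha$.

**Remark 2.** For $n=d^3$ and $\epsilon=d^{-a}$, the staircase is as follows.

| $a$ | $[0,\frac32]$ | $[\frac32,\frac74]$ | $[\frac74,\frac{11}6]$ | $[\frac{11}6,2]$ | $\ge2$ |
|---|---|---|---|---|---|
| Order of $\mathcal R(\rho)$ | $d^{-2}$ | $d^{4a-8}$ | $d^{-1}$ | $d^{6a-12}$ | $1$ |

At $a=3/2$, the best private predictor has risk of order $d^{-1}$, and the best data-independent linearization has constant risk. Combining the two stages gives $d^{-2}$.

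### 4.1 Proof Overview

For the upper bound, a Taylor expansion of order $J$ has $O(d^J)$ coefficients and a squared remainder of order $r^{2J+2}$. We realize it with output weights of squared norm $O(d^J)$. Privacy limits the effect of reusing the data.

The lower bound has three ingredients.

1. Draw $w$ from a Gaussian cloud of radius $r$. A fixed space of dimension $cd^J$ comes within $cr^J$ of $f_w$ with probability at most $e^{-cd}$.
2. If $r\le c\rho$, a private output cannot make such a rare event likely. A fingerprinting bound controls the gradient of the output's likelihood in $L^1$. Gaussian isoperimetry turns this into a bound for arbitrary rare events.
3. An affine fit therefore either has few large singular values and incurs squared bias $\rho^{2J}$, or has many and incurs a large variance.

The complete proofs are in the Appendix.

## 5 Discussion and Limitations

In this model, $\epsilon\asymp(d/n)^{3/4}$ is the smallest budget, and so the most favorable one for the coverage bound of Gao et al., that preserves the non-private rate. At the other extreme, when $n\epsilon\le d$, private pretraining gives no improvement in rate over a data-independent initialization.

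Theorem 2 concerns predictors that are affine in the labels once the private output and the design are fixed. It does not cover every nonlinear readout $f(\cdot\,;\theta_0+\Delta_j)$. Some such restriction is necessary: inverting $M$ at the linear statistic $n^{-1}\sum_iY_iX_i$ attains $d/n$ with no private stage.

The squared loss is inessential when $n\le\frac12\binom{d-1}2$. For any loss with a positive ridge penalty, the representer theorem places (1) in a space of dimension at most $n$ determined by $(\theta_0,\mathbf X)$. Lemma A.2 with $J=2$, together with Step 1 of Section A.2, then gives the same lower bound $c(d/n+\rho^4)$.

The lower bound extends to any class containing these single neurons, but the matching upper bound is proved only for the stated model. The lower bound is on excess risk, and we do not claim one for interval width. We do not give an efficient sampler for (a), while (b) is efficient but loses logarithms. The constants are not optimized, and we report no experiments.

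## A Appendix

### A.1 Complete Proof of Theorem 1

**Lemma A.1.** Both initializers are symmetric in the data and have the privacy stated in Theorem 1. Their output laws on neighboring datasets have KL divergence at most $d/n$. For each $q\ge1$, $\mathbb E\|\hat w-w\|^q\le C_qr^q$.

Let $Z'$ be a fresh observation. Exchanging $Z_j$ and $Z'$ shows that the laws of $(\hat w,\theta_0,\mathcal D_{-j},Z_j)$ and $(\hat w,\theta_0,\mathcal D_{-j},Z')$ satisfy the $(1,n^{-4})$-DP inequality in both directions. Gao et al. use the same comparison. Call these laws $P,Q$, in either order. For $F\ge0$, integrate tail probabilities up to level $t$, use $(F-t)_+\le F^2/(4t)$, and optimize $t$. This gives

$$\mathbb E_PF\le e\,\mathbb E_QF+n^{-2}(\mathbb E_PF^2)^{1/2}.\tag{2}$$

Fix $J\ge1$ with $d^J\le n$, and put $\sigma=r/\sqrt d$, $h=w-\hat w$ and $B=d^J+nr^{2J+2}$.

**Step 1. Reduce to the hat matrix.** We use a leave-one-out analysis in the spirit of Mourtada and Rosasco (2022). Let $\psi(x)=m^{-1/2}(\phi(v_l^\top x))_{l\le m}$, let $\Psi$ have rows $\psi(X_i)^\top$, and set $S=\Psi\Psi^\top(\Psi\Psi^\top+I)^{-1}$. Since $\|\psi\|\le1$, Jensen's inequality gives $S_{jj}\le1/2$. The LOO identity for ridge regression reads

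$$\hat f_{-j}(X_j)-f_w(X_j)=\frac{((S-I)f_w(\mathbf X))_j+(S\xi)_j-S_{jj}\xi_j}{1-S_{jj}}.$$

As $0\preceq S\preceq I$, it follows that

$$\sum_j(\hat f_{-j}(X_j)-f_w(X_j))^2\le12\Big(\|(I-S)f_w(\mathbf X)\|^2+\xi^\top S\xi+\xi^\top\operatorname{diag}(S)\xi\Big).\tag{3}$$

**Step 2. Bound the bias.** Condition on the data and $\hat w$, and put $y=h/\sigma$. With $H_{\mathbf i}$ the orthonormal Hermite polynomials, define

$$\beta(g)=\sum_{|\mathbf i|\le J}H_{\mathbf i}(y)H_{\mathbf i}(g).$$

For standard Gaussian $g$, we have $\mathbb E_g[\beta(g)p(g)]=p(y)$ for every polynomial $p$ of degree at most $J$. This property determines $\beta$ among such polynomials, so $\beta$ does not depend on the orthonormal coordinates used. Since $H_k(t)^2\le C(1+t^2)^k$ for $k\le J$,

$$\mathbb E_g\beta^2\le C(d+\|y\|^2)^J.$$

Fix $x\ne0$ and put $u=x/\|x\|$. Write $\phi(\hat w^\top x+\sigma\|x\|t)$ as a polynomial of degree $J$ in $t$ plus a remainder $R(t)$, with $|R(t)|\le C(\sigma\|x\||t|)^{J+1}$. The polynomial part is reproduced exactly, so

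$$\mathbb E_g[\beta(g)f_{\hat w+\sigma g}(x)]-f_w(x)=\mathbb E_g[\beta(g)R(u^\top g)]-R(u^\top y).$$

Taking $u$ as the first axis gives $\mathbb E_g[\beta\mid u^\top g]=\sum_{k\le J}H_k(u^\top y)H_k(u^\top g)$, whose $L^2$ norm is at most $C(1+|u^\top y|)^J$. By Cauchy–Schwarz,

$$\big|\mathbb E_g[\beta(g)f_{\hat w+\sigma g}(x)]-f_w(x)\big|\le C\big(\sigma\|x\|+|h^\top x|\big)^{J+1}.$$

For every $a\in\mathbb R^m$, optimality of the ridge fit gives

$$\|(I-S)f_w(\mathbf X)\|^2\le\|f_w(\mathbf X)-\Psi a\|^2+\|a\|^2.$$

Choose $a_l=\beta(g_l)/\sqrt m$. Then $a^\top\psi(x)$ is an average of $m$ independent terms and has variance at most $\mathbb E_g\beta^2/m$. Since $m\ge n$,

$$\mathbb E_g\|(I-S)f_w(\mathbf X)\|^2\le C\sum_i\big(\sigma\|X_i\|+|h^\top X_i|\big)^{2J+2}+C(d+\|y\|^2)^J.$$

Now take full expectations. We have $\mathbb E(\sigma\|X_i\|)^{2J+2}\le Cr^{2J+2}$, and Lemma A.1 gives $\mathbb E\|y\|^{2J}\le Cd^J$. By (2), Lemma A.1 and $d^{J+1}\le n^2$,

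$$\mathbb E|h^\top X_i|^{2J+2}\le Cr^{2J+2}(1+n^{-2}d^{J+1})\le Cr^{2J+2}.$$

The first term of (3) therefore has expectation at most $CB$.

**Step 3. Bound the noise.** Obtain $\Psi_J$ from $\Psi$ by replacing each entry with its degree-$J$ Taylor polynomial in $g_l$. Then $\operatorname{rank}\Psi_J\le\binom{d+J}J$ and $\mathbb E\|\Psi-\Psi_J\|_F^2\le Cnr^{2J+2}$. By the Eckart–Young theorem,

$$\mathbb E\operatorname{tr}S\le\binom{d+J}J+\mathbb E\|\Psi-\Psi_J\|_F^2\le CB.$$

We handle the dependence of $S$ on $\xi$ as in Russo and Zou (2016). Condition on $\mathbf X$ and the $g_l$. Independence of the $\xi_i$, convexity of KL divergence and Lemma A.1 give

$$I(\hat w;\xi)\le\sum_iI(\hat w;\xi_i\mid\xi_{-i})\le d.$$

For fixed $0\preceq A\preceq I$, we have $\mathbb E\exp(\xi^\top A\xi/4-\operatorname{tr}A/2)\le1$. If $A$ is a function of $\hat w$, the Donsker–Varadhan inequality thus yields

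$$\mathbb E\,\xi^\top A\xi\le2\,\mathbb E\operatorname{tr}A+4d.$$

Taking $A=S$ and $A=\operatorname{diag}(S)$ bounds the remaining terms of (3) by $CB$ in expectation.

**Step 4. Pass to a fresh point.** By symmetry and (3),

$$\mathbb E(\hat f_{-j}(X_j)-f_w(X_j))^2\le CB/n.\tag{4}$$

Comparing the ridge objective with its value at zero gives $|\hat f_{-j}|\le\|Y\|$, and $\mathbb E\|Y\|^4\le Cn^2$. So (2) and (4) give

$$\mathbb E\|\hat f_{-j}-f_w\|^2\le CB/n+C/n.$$

For (a), $r^{2J+2}\le\rho^{2J+2}+d/n$. For (b), the same holds with an extra factor $(\log n)^{3\kappa+3}$. Minimizing over $J$ finishes the proof. ∎

**Proof of Corollary 2.** Put $t=\mathcal R(\rho)^{1/3}$, so $t\to0$ and $t\ge n^{-1/3}$. By Theorem 1 and (4),

$$\hat f_{-j}(X_{n+1})\pm R_j=f_w(X_{n+1})\pm|\xi_j|+e_j^\pm,\qquad \mathbb E(e_j^\pm)^2\le Ct^3.$$

The fraction of indices with $|e_j^\pm|>t$ is therefore $O_{\mathbb P}(t)$. The empirical quantiles of the $|\xi_j|$ at levels $1-\alpha\pm O_{\mathbb P}(t)$ equal $z_{1-\alpha/2}+O_{\mathbb P}(t)$, by the Dvoretzky–Kiefer–Wolfowitz inequality and positivity of the density. The claim follows. ∎

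### A.2 Complete Proof of Theorem 2

Take $d$ large. For $1\le J\le\kappa+1$, put $N=\binom{d-1}J$. We use the prior

$$w=\tfrac12e_1+h,\qquad h=rG/\sqrt d,\tag{5}$$

where $G$ is standard Gaussian on the last $d-1$ coordinates, and $r\le1/4$ is now a free parameter. Since $\mathbb P(\|w\|>1)\le e^{-cd}$, it suffices to establish each lower bound with probability at least $0.6$ under (5).

**Lemma A.2 (Data-dependent subspaces).** There are $c_1,r_0>0$ such that the following holds for $r\le r_0$. Let $T$ be a randomized function of the data. Let $V_1,\dots,V_K\subset L^2$, with $K\le e^{c_1d}$, be subspaces of dimension at most $N/2$ determined by $(T,\mathbf X)$. Under (5),

$$\mathbb P\Big(\min_k\operatorname{dist}(f_w,V_k)<c_1r^J\Big)\le e^{-c_1d}+Cr\omega .$$

One may always take $\omega=\sqrt{n/d}$. If $T$ is $(\epsilon,\delta)$-label-private, one may take $\omega=(n\epsilon+n\delta\sqrt d)/d$.

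**Lemma A.3 (Rare noise events).** Let $T$ be an $(\epsilon,\delta)$-DP function of a vector $\xi$ with $n$ independent coordinates. Let $\xi'$ be a copy of $\xi$ independent of $T$. If $\mathbb P((\xi',T)\in\mathcal S)\le e^{-b}$, then

$$\mathbb P((\xi,T)\in\mathcal S)\le2n\delta+2e^{-b/3}+60n(\epsilon^2+\delta)/b.$$

Lemma A.3 is a max-information bound of the kind proved by Rogers et al. (2016). We include a proof that allows $\delta$ of order $1/n$.

**Step 1. The term $d/n$.** Apply Lemma A.2 with $J=1$, the output $(T,Y)$, the spaces $V_k=\operatorname{span}\hat f_k$, and $r$ a small multiple of $\sqrt{d/n}$. This gives the lower bound $cd/n$. If $n\epsilon^2>d$, then $\mathcal R(\rho)\le2d/n$ and we are done.

Assume henceforth that $n\epsilon^2\le d$. For each $2\le J\le\kappa+1$, we prove the lower bound

$$c\min\{d^J/n,\ \rho^{2J}\}.\tag{6}$$

**Step 2. Split each fit.** Set $r=r_1\rho$ and

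$$\tau=\tau_0\min\{n^{-1/2},\ r^JN^{-1/2}\},$$

where $r_1,\tau_0$ are small constants. Use the singular value decomposition to write $A_k=A_k^++A_k^-$, where $A_k^+$ collects the singular values at least $\tau$. Call $k$ *high-rank* if $\operatorname{rank}A_k^+\ge N/4$, and *low-rank* otherwise.

Let $p_h$ be the Taylor polynomial of $f_w$ in $h$, of degree $J-1$. It lies in a fixed function space $W$ of dimension $O(d^{J-1})$, and $|f_w(x)-p_h(x)|\le C|h^\top x|^J$. By Markov's inequality, with probability at least $0.9$,

$$\|(f_w-p_h)(\mathbf X)\|\le C_1\sqrt n\,r^J.\tag{7}$$

For low-rank $k$, define

$$V_k=\operatorname{span}(b_k)+\operatorname{range}(A_k^+)+\{A_k^-p(\mathbf X):p\in W\}.$$

For high-rank $k$, put $V_k=\{0\}$. These spaces depend only on $(T,\mathbf X)$ and have dimension at most $N/2$. In the private case of Lemma A.2 we have $r\omega\le2r_1$. So for small $r_1$, with probability at least $0.9$,

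$$\operatorname{dist}(f_w,V_k)\ge c_1r^J\quad\text{for all }k.\tag{8}$$

**Step 3. Exclude favorable noise.** Condition on $(\mathbf X,G)$. Then $T$ is a private function of $\xi$. Let $u_k$ be the normalized component of $f_w$ orthogonal to $V_k$, or zero if that component vanishes. Define the bad event for $k$ by

$$\begin{cases}\|b_k+A_k(f_w(\mathbf X)+\xi)-f_w\|^2<\tau^2N/16,& k\text{ high-rank},\\[2pt] \langle u_k,A_k^-\xi\rangle>\tau\sqrt N,& k\text{ low-rank}.\end{cases}$$

First suppose that $\xi$ is replaced by a copy independent of $T$.

- In the high-rank case, project onto the top $L=\lceil N/4\rceil$ left singular vectors. The squared error is at least $\tau^2$ times a noncentral $\chi^2_L$ variable. The bad event has probability at most $\mathbb P(\chi_L^2<L/4)\le e^{-cN}$.
- In the low-rank case, the inner product is a centered Gaussian with variance at most $\tau^2$. The bad event has probability at most $e^{-N/2}$.

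Since $J\ge2$ and $K\le e^{cd}$, the union of the bad events has probability at most $e^{-c'd^2}$ under independence. By Lemma A.3 and $n\epsilon^2\le d$, its actual probability is at most $0.1+O(1/d)\le0.2$.

**Step 4. Combine.** With probability at least $0.6$, (7) and (8) hold and no bad event occurs. Every high-rank fit then has squared error at least

$$\tau^2N/16=(\tau_0^2/16)\min\{N/n,\ r^{2J}\}.$$

A low-rank fit equals $A_k^-\big((f_w-p_h)(\mathbf X)+\xi\big)$ modulo $V_k$. Therefore

$$\|\hat f_k-f_w\|\ge\langle u_k,f_w-\hat f_k\rangle\ge c_1r^J-\tau C_1\sqrt n\,r^J-\tau\sqrt N\ge\big(c_1-\tau_0(C_1+1)\big)r^J.$$

Taking $\tau_0=c_1/(2C_1+2)$ proves (6).

Finally, let $J_*$ be the least $J\ge1$ with $d^{J+1}/n\ge\rho^{2J+2}$. Minimality and $d\le n$ give $d^{J_*}\le n$, so $J_*\le\kappa$. Bound (6) at $J_*+1$ is $c\rho^{2J_*+2}$. Bound (6) at $J_*$, or Step 1 if $J_*=1$, is $cd^{J_*}/n$. The larger of the two is at least $c\mathcal R(\rho)/2$. ∎

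### A.3 Proofs of Supporting Lemmas

We first record two elementary facts.

Suppose probability vectors $p,q$ satisfy the $(\epsilon,\delta)$-DP inequality in both directions. Put $\delta_t=(p_t-e^\epsilon q_t)_++(q_t-e^\epsilon p_t)_+$. Since $\epsilon\le1$,

$$|p_t-q_t|\le2\epsilon q_t+\delta_t,\qquad\sum_t\delta_t\le2\delta.\tag{9}$$

Also, in Lemmas A.3 and A.4 we may assume that $T$ has finite range. Indeed, approximate $\mathcal S$ by a finite union of rectangles under the sum of the joint and product laws. The approximation depends on a finite-valued post-processing of $T$, which retains any privacy guarantee, and the bounds pass to the limit.

**Lemma A.4 (Isoperimetric fingerprinting).** Let $G$ and $\xi$ be independent standard Gaussian vectors. Let $Y=\mu(G)+\xi\in\mathbb R^n$, with $\mu$ smooth and Lipschitz, and let $T$ be a randomized function of $Y$. Suppose that $\mathbb P((G',T)\in\mathcal S)\le e^{-b}$ for an independent copy $G'$, where $b\ge4$. Then

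$$\mathbb P((G,T)\in\mathcal S)\le e^{-b/2}+C\,\mathbb E\,\Gamma(G)/\sqrt b .$$

One may always take $\Gamma=(\sum_i\|\nabla\mu_i\|^2)^{1/2}$. If $T$ is $(\epsilon,\delta)$-DP in $Y$, one may take

$$\Gamma=2\epsilon\sup_{\|u\|=1}\sum_i|u^\top\nabla\mu_i|+2\delta\sum_i\|\nabla\mu_i\|.$$

*Proof.* Let $q_t(g)=\mathbb P(T=t\mid G=g)$. We first show that $\sum_t\|\nabla q_t\|\le\Gamma$. This is a version of the fingerprinting, or score attack, calculation (Bun, Ullman and Vadhan, 2014; Cai, Wang and Zhang, 2023). Differentiating the Gaussian density gives

$$\nabla q_t(g)=\sum_i\nabla\mu_i(g)\,e_{it},\qquad e_{it}=\mathbb E[\xi_i\mathbf 1\{T=t\}\mid G=g].$$

Thus $\sum_t\|\nabla q_t\|\le\mathbb E_\xi\|\sum_i\xi_i\nabla\mu_i\|$, which gives the first choice of $\Gamma$.

If $T$ is private, its law given $(G,\xi_i)$ and its law given $G$ satisfy (9). Multiply their difference by $\xi_i$ and integrate. Since $\mathbb E\xi_i=0$ and $\mathbb E|\xi_i|\le1$, we get

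$$|e_{it}|\le2\epsilon q_t+\delta_{it},\qquad\sum_t\delta_{it}\le2\delta.$$

Testing $\nabla q_t$ against a unit vector and summing over $t$ gives the second choice.

Next, let $\gamma$ be Gaussian measure and $\gamma^+$ its boundary measure. The Gaussian isoperimetric inequality (Ledoux, 2001, Chapter 2) implies

$$\gamma^+(A)\ge c\,\gamma(A)\sqrt{\log(1/\gamma(A))}\qquad\text{when }\gamma(A)\le1/2.$$

Put $\ell_t=e^{b/2}\,\mathbb Eq_t(G)$. For $s>\ell_t$, Markov's inequality gives $\gamma(q_t>s)\le e^{-b/2}$. By the co-area inequality,

$$\mathbb E\|\nabla q_t\|\ge\int_{\ell_t}^\infty\gamma^+(q_t>s)\,ds\ge c\sqrt b\ \mathbb E(q_t-\ell_t)_+.$$

Finally, $q_t\le\ell_t+(q_t-\ell_t)_+$ gives

$$\mathbb P((G,T)\in\mathcal S)\le e^{b/2}\,\mathbb P((G',T)\in\mathcal S)+\sum_t\mathbb E(q_t-\ell_t)_+,$$

and the lemma follows. ∎

**Proof of Lemma A.2.** First fix a deterministic $V$ of dimension at most $N/2$. Since $\phi$ is bounded and nonconstant, $c_J:=\|\phi^{(J)}(x_1/2)\|>0$. The $N$ functions

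$$\chi_I(x)=c_J^{-1}\phi^{(J)}(x_1/2)\prod_{i\in I}x_i,\qquad I\subset\{2,\dots,d\},\quad|I|=J,$$

are orthonormal. Gaussian integration by parts gives

$$\langle f_w,\chi_I\rangle=\zeta(h)\prod_{i\in I}h_i,\qquad \zeta(h)=c_J^{-1}\big\langle\phi^{(J)}(x_1/2+h^\top x),\ \phi^{(J)}(x_1/2)\big\rangle.$$

Here $\zeta(h)\ge c_J-C\|h\|\ge c_J/2$ when $\|G\|\le2\sqrt d$ and $r_0$ is small.

Let $V'\subset\mathbb R^N$ be the image of $V$ under the coefficient map $v\mapsto(\langle v,\chi_I\rangle)_I$. Define

$$F(g)=\operatorname{dist}\Big(\big(\textstyle\prod_{i\in I}g_i\big)_I,\ V'\Big).$$

By Bessel's inequality, on $\|G\|\le2\sqrt d$,

$$\operatorname{dist}(f_w,V)\ge\tfrac12c_J(r/\sqrt d)^JF(G).$$

The monomials $\prod_{i\in I}G_i$ are orthonormal, so $\mathbb EF^2\ge N/2$. Also $\mathbb EF^4\le\mathbb E\|G\|^{4J}\le Cd^{2J}$. By the Paley–Zygmund inequality, for large $d$ the set

$$A=\{F\ge\sqrt N/2,\ \|g\|\le2\sqrt d\}$$

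has measure at least $c$. On the ball $\|g\|\le2\sqrt d$, the function $F$ is $J(2\sqrt d)^{J-1}$-Lipschitz. Hence

$$A'=\{F\le\sqrt N/4,\ \|g\|\le2\sqrt d\}$$

is at distance at least $c\sqrt d$ from $A$. Gaussian concentration, in the form $\gamma(A)\gamma(A')\le e^{-\operatorname{dist}(A,A')^2/4}$, gives $\gamma(A')\le e^{-cd}$. Thus, for a small $c_1$,

$$\mathbb P\big(\operatorname{dist}(f_w,V)<c_1r^J\big)\le e^{-3c_1d}.$$

Now condition on $\mathbf X$ and take a union bound over the $K$ spaces. Lemma A.4 applies with $b=2c_1d$ and $\mu(G)=f_w(\mathbf X)$. Each $\nabla\mu_i$ is the projection of $X_i$ onto $e_1^\perp$, multiplied by a scalar of size at most $Cr/\sqrt d$. Averaging over $\mathbf X$, the first choice of $\Gamma$ has mean at most $Cr\sqrt n$. The second has mean at most

$$\frac{Cr}{\sqrt d}\big(\epsilon\sqrt n\,\mathbb E\|\mathbf X\|_{\rm op}+n\delta\sqrt d\big)\le\frac{Cr}{\sqrt d}\big(n\epsilon+n\delta\sqrt d\big).$$

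Dividing by $\sqrt b$ proves both assertions. ∎

**Proof of Lemma A.3.** Define

$$p_i(t)=\mathbb P(T=t\mid\xi_1,\dots,\xi_i),\qquad L_i=\frac{p_i(T)}{p_{i-1}(T)},\qquad\bar L_i=\min\{L_i,6\}.$$

By independence of the coordinates, $p_i$ and $p_{i-1}$ satisfy the DP inequality in both directions. Applying it to the set $\{t:p_i(t)>6p_{i-1}(t)\}$ gives $\mathbb P(L_i>6)\le2\delta$.

Given $\mathcal F_{i-1}=\sigma(T,\xi_1,\dots,\xi_{i-1})$, the variable $\xi_i$ has density $L_i$ with respect to its marginal law. Let $\mathbb E_0$ integrate $\xi_i$ against that marginal law, and put $U_i=\mathbb E_0[(L_i-1)(\bar L_i-1)]\ge0$. Since $\mathbb E_0L_i=1$,

$$\mathbb E[\bar L_i\mid\mathcal F_{i-1}]=\mathbb E_0[L_i\bar L_i]\le1+U_i.$$

Hence $\prod_i\bar L_i/(1+U_i)$ has mean at most one.

Using (9), and separating the cases $|L_i-1|\le4\epsilon$ and $|L_i-1|>4\epsilon$, we find that at $T=t$,

$$(L_i-1)(\bar L_i-1)\le16\epsilon^2+10\,\delta_t/p_{i-1}(t).$$

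So $\mathbb EU_i\le16\epsilon^2+20\delta$. Two applications of Markov's inequality give

$$\mathbb P\Big(\prod_iL_i>e^{2b/3}\Big)\le2n\delta+e^{-b/3}+60n(\epsilon^2+\delta)/b.$$

The product $\prod_iL_i$ is the density of the joint law of $(\xi,T)$ with respect to the product law. The part of $\mathcal S$ on which it is at most $e^{2b/3}$ therefore has probability at most $e^{-b/3}$. ∎

**Proof of Lemma A.1.** Symmetry is clear. The score $\Lambda$ has sensitivity $2$, so (a) is $(\epsilon',0)$-DP. Such a mechanism has KL divergence at most $\epsilon'^2/2$ on neighbors (Bun and Steinke, 2016). For (b), the formula for the KL divergence between Gaussians gives at most $\epsilon'^2$. Both are at most $d/n$.

Let $v,w$ be in the unit ball. When the projection of $X$ onto their span has norm at most one, $|f_w(X)-f_v(X)|\ge c|(w-v)^\top X|$. With monotonicity and the Lipschitz property of $\phi$, this gives

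$$c\|w-v\|\le\mathbb E|f_w(X)-f_v(X)|\le C\|w-v\|,\qquad \langle M(w)-M(v),w-v\rangle\ge c\|w-v\|^2.\tag{10}$$

*Initializer (a).* Let $\Phi$ be the normal distribution function. The population score is maximized by $u$ in the direction of $w-v$, and equals

$$\bar\Lambda(v)=\mathbb E\big|2\Phi(f_w(X)-f_v(X))-1\big|.$$

By (10) and $|\phi|\le1$, this lies between $c\|v-w\|$ and $C\|v-w\|$.

Since $\phi$ is monotone, each of the two sign classes in $\Lambda$ has VC dimension $O(d)$, and so does their product. The VC uniform convergence bound and the bounded differences inequality show that

$$\Xi=\sup_v|\Lambda(v)/n-\bar\Lambda(v)|$$

satisfies $\mathbb E\,\Xi^q\le C_q(d/n)^{q/2}$.

Condition on the data and put $s=\Xi+d/(n\epsilon')$. If $s>1$, then $\|\hat w-w\|\le2s$. Otherwise, the intersection of the unit ball with the ball of radius $s$ around $w$ contains a ball of radius $s/2$. Comparing volumes and scores gives

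$$\mathbb P\big(2^ks\le\|\hat w-w\|<2^{k+1}s\mid\mathcal D\big)\le2^{(k+2)d}\exp\big(-n\epsilon's(c2^k-C)\big).$$

Since $n\epsilon's\ge d$, this is at most $e^{-c'2^k}$ for all $k$ above a constant. Summing over $k$ gives $\mathbb E\|\hat w-w\|^q\le C_q\mathbb Es^q$. The claim follows from $\sqrt{d/n}\le d/(n\epsilon')$ and $\|\hat w-w\|\le2$.

*Initializer (b).* By (10), $\|\hat w-w\|\le C\|\widehat M-M(w)\|$. The error in $\widehat M$ has three parts.

- A given summand is clipped with probability at most $n^{-2}$, so the bias is at most $C\sqrt d/n$.
- The sampling error has $L^q$ norm at most $C_q\sqrt{d/n}$, by the Marcinkiewicz–Zygmund inequality in Hilbert space.
- The added noise has $L^q$ norm at most $C_qd(\log n)^{3/2}/(n\epsilon')$.

Adding these bounds and using $\|\hat w-w\|\le2$ completes the proof. ∎
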